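# Boundedness of ADMM without Coercivity for Image Restoration with Nondecreasing Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Least squares restoration models with a nonconvex penalty $\sum_i\phi(\|(Wu)_i\|)$ are often noncoercive. For the minimax concave penalty (MCP), You, Jiao, Lu and Zeng bounded the iterates of the alternating direction method of multipliers (ADMM), assuming a data-dependent restriction on the penalty and geometrically growing parameters $\rho_k$. Under their kernel condition, we bound the primal iterates and scaled multipliers for every lower semicontinuous nondecreasing $\phi$ and every nondecreasing positive sequence $\rho_k$. The bound depends neither on $\phi$ nor on $\rho_1,\rho_2,\dots$. For nonmonotone parameters bounded away from zero, boundedness persists if $\phi$ is Lipschitz, or if $\phi(t)=o(t^2)$ at infinity and $\rho_k/\rho_{k+1}$ is bounded. For nondecreasing parameters with $\sum 1/\rho_k<\infty$, the primal iterates have finite length. Their limit need not be stationary, which disproves the stationarity assertion of the earlier theorem. If instead $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, each of the three boundedness settings gives a stationary cluster point, in a Clarke-type sense, provided that $\phi$ is locally Lipschitz and almost everywhere strictly differentiable away from zero.

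**Keywords** Nonconvex model · Image restoration · ADMM · Boundedness · Noncoercive penalty

## 1 Introduction

We study the recovery of an image $u\in\mathbb R^{M\times N}$ from data $f=Au+\eta$, where $A$ is linear and $\eta$ is noise. When a linear transform $Wu$, such as the discrete gradient, is expected to be sparse, a standard model is

$$\underset{u}{\text{minimize}}\quad F(u)=\frac\mu2\|Au-f\|^2+\Phi(Wu),\qquad \Phi(v)=\sum_{i=1}^P\phi(\|v_i\|). \tag{1}$$

Nonconvex choices of $\phi$ reduce the bias of total variation. Many of them are bounded, so $F$ can fail to be coercive even if

$$\ker A\cap\ker W=\{0\}. \tag{2}$$

You, Jiao, Lu and Zeng [19] considered the MCP, $\phi(t)=\int_0^t(\alpha-r/\beta)_+\,dr$. They applied ADMM with zero initial values and parameters $\rho_{k+1}=\sigma\rho_k$, $\sigma>1$. Their Theorem 2 assumes (2) and

$$\alpha^2\beta>\mu\|f\|^2+\frac{4m_\alpha\sigma(\sigma+1)}{\rho_0(\sigma-1)}, \tag{3}$$

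where $m_\alpha$ bounds the squared multipliers independently of $\beta$. It asserts that the iterates are bounded, that the primal increments vanish, and that a subsequence tends to a KKT point. Condition (3) forces the MCP to be close to the $L_1$ penalty when $\|f\|$ is large.

Other analyses of nonconvex ADMM take a large fixed parameter and derive boundedness from coercivity-type assumptions. Li and Pong [12] also need a surjective $W$, and Wang, Yin and Zeng [17] need a range condition. Recently, Lin, Yang, Chen and Ma [13] removed surjectivity and obtained complexity bounds. They assume a Lipschitz weakly convex penalty, bounded level sets and a subtransversality condition. For truncated penalties, Wu, Liu and Wen [18] assume that the multiplier increments vanish, and they describe cluster points if any exist.

Increasing parameters are used in [10, 20], together with smoothing or a modified multiplier update. For $L_0$ models, convergence results are available under $\sum\rho_k^{-1/2}<\infty$ for a different splitting [15], and under $\sum(k/\rho_k)^{1/2}<\infty$ [6].

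Our results concern the unmodified iteration.

First, we prove boundedness without (3), coercivity, surjectivity or a threshold on $\rho_k$ (Theorem 2, our main result). Assume (2), let $\phi$ be lower semicontinuous and nondecreasing with $\phi(0)=0$, and let $\rho_k\ge\underline\rho>0$. Each of the following conditions suffices.

| Case | Penalty | Parameters |
|---|---|---|
| (B1) | no further condition | $\rho_k\le\rho_{k+1}$ |
| (B2) | globally Lipschitz, e.g. any MCP | no further condition |
| (B3) | $\phi(t)=o(t^2)$ as $t\to\infty$, e.g. any concave $\phi$ | $\rho_k\le\kappa\rho_{k+1}$ for some fixed $\kappa$ |

In case (B1), a single bound serves all penalties.

Second, we study the limit points. Under (B1) and $\sum1/\rho_k<\infty$, the primal iterates have finite length (Proposition 2). If $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, then in all three cases there is a stationary cluster point, provided $\phi$ has the mild regularity on $(0,\infty)$ defined in Sect. 3.1 (Theorem 3). No regularity at zero is needed. For the MCP and nondecreasing parameters of this kind, all conclusions stated in [19, Theorem 2] hold for every $\alpha$ and $\beta$.

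Last, we show that the restrictions matter. The condition $\sum1/\rho_k=\infty$ is necessary for a stationarity guarantee, so that part of [19, Theorem 2] is false as stated. In (B3), $o(t^2)$ cannot be replaced by $O(t^2)$, and the ratio condition cannot be omitted.

To prove boundedness, we regard the shrinkage factors of the thresholding step as arbitrary numbers in $[0,1]$. This turns ADMM into a switched affine system, to which we apply ideas on products of contractions due to Aharoni, Duchet and Wajnryb [1], Meshulam [14], and Vladimirov, Elsner and Beyn [16]. The stationarity proof adapts the differential inclusion method [2, 7] to multipliers that may be unbounded.

Section 2 presents the model, three lemmas and a uniform existence result. Section 3 analyses the algorithm, and Sect. 4 gives the examples.

## 2 The Penalized Model

### 2.1 Model Settings

All spaces are finite dimensional and carry Euclidean norms. The operator $W$ takes values in $\mathbb R^{s\times P}$. We write $v_i\in\mathbb R^s$ for the blocks of $v$, $v_\nu$ for its scalar entries, and $W_iu=(Wu)_i$. The pseudoinverse of $A$ is $A^+$, and $\mu>0$.

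A function $\phi:[0,\infty)\to[0,\infty)$ is *admissible* if it is lower semicontinuous and nondecreasing and $\phi(0)=0$. This is the class in the existence theorem of [19]. It contains the MCP, SCAD, capped-$L_1$, logarithmic, bridge and $L_0$ penalties.

### 2.2 Existence of a Global Minimizer

The tools needed for ADMM also give a uniform version of [19, Theorem 1].

**Theorem 1** *For any $A$ and $W$ there is a constant $C$ such that, for every admissible $\phi$, every $\mu>0$ and every $f$, problem (1) has a global minimizer with $\|u\|\le C\|f\|$.*

The proof in [19] treats a noncoercive $\phi$ as eventually constant, which leaves out $\phi(t)=t/(1+t)$. The idea of a bound independent of the penalty goes back to the work of Ben-Tal and Teboulle [3] on isotone functions of residuals.

A linear map $B$ is *firmly nonexpansive* if $\|2B-\mathrm{Id}\|\le1$. Equivalently, $\|Bx\|^2+\|x-Bx\|^2\le\|x\|^2$ for all $x$. Its adjoint is then firmly nonexpansive and has the same fixed points.

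Lemma 1 belongs to the theory in [16]; see also [9]. For projections, Lemma 2 is essentially the boundedness theorem of [1, 14]. We include proofs of the forms that we use.

**Lemma 1** *Let $\mathcal B$ be a finite set of firmly nonexpansive linear maps. There is $\Lambda$ such that $\sum_k\|x^{k+1}-x^k\|\le\Lambda\|x^0\|$ whenever $x^{k+1}=B_kx^k$ with $B_k\in\operatorname{conv}\mathcal B$.*

*Proof* The length of a finite orbit is convex in each $B_k$ separately, so we may take $B_k\in\mathcal B$. We show by induction on $|\mathcal B|$ that, for some $c=c(\mathcal B)$,

$$\Big(\sum_{k<n}\|x^{k+1}-x^k\|\Big)^2\le c\,(\|x^0\|^2-\|x^n\|^2). \tag{4}$$

The empty set is trivial. Let $c'$ work for all proper subsets of $\mathcal B$, and let $X_0$ be the common fixed space. The space $X_0^\perp$ is invariant, and the component in $X_0$ affects neither side of (4). We may therefore assume $x^0\in X_0^\perp$. On $X_0^\perp$ we have $\max_{B\in\mathcal B}\|x-Bx\|\ge\gamma\|x\|$ for some $\gamma>0$.

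Cut the orbit into rounds, each ending as soon as all maps have been used, and a remainder that omits some map. Consider a round of length $l$ from $x$ to $x'$. Apply the induction hypothesis before its last step and firm nonexpansiveness to its last step. The Cauchy–Schwarz inequality gives

$$l^2\le(c'+1)(\|x\|^2-\|x'\|^2).$$

If $B$ is applied at the point $x''$ of the round, then $\|x-Bx\|\le\|x-x''\|+\|x''-Bx''\|\le l$. Hence $\gamma\|x\|\le l$, and so $\|x'\|\le q\|x\|$ with a fixed $q<1$.

If there is no complete round, (4) holds with $c'$. Otherwise the total length is at most $\sqrt{c'+1}\,\|x^0\|/(1-q)$, and $(1-q^2)\|x^0\|^2\le\|x^0\|^2-\|x^n\|^2$. This proves (4). □

**Lemma 2** *For $\mathcal B$ as above there is $\Lambda$ with the following property. For every $x^0$ and $R\ge0$, there is a compact convex set $K\ni x^0$ in the ball $\{\|x\|\le\|x^0\|+\Lambda R\}$ that is mapped into itself by all maps*

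$$x\mapsto Bx+(\mathrm{Id}-B)c,\qquad B\in\mathcal B,\quad\|c\|\le R.$$

*Proof* Let $x^{k+1}=B_kx^k+(\mathrm{Id}-B_k)c_k$ for $k<n$. Take a unit vector $w^n$ and define $w^k=B_k^*w^{k+1}$ backwards. Then

$$\langle w^{k+1},x^{k+1}\rangle=\langle w^k,x^k\rangle+\langle w^{k+1}-w^k,c_k\rangle.$$

Summing and applying Lemma 1 to the adjoints gives $\langle w^n,x^n\rangle\le\|x^0\|+\Lambda R$. Take $K$ to be the closed convex hull of all points reachable from $x^0$. □

**Lemma 3** *For a finite family of unit vectors $a_j$ there is $\Lambda$ with the following property. If $R\ge0$ and, for $0\le k<n$,*

$$x^k-x^{k+1}=\sum_j\lambda_{kj}a_j,\qquad \lambda_{kj}\langle a_j,x^{k+1}\rangle\ge-R|\lambda_{kj}|\quad\text{for all }j, \tag{5}$$

*then $\|x^n\|\le\|x^0\|+\Lambda R$.*

*Proof* It suffices to treat $R>0$. After adding the vectors $-a_j$ to the family, we may assume $\lambda_{kj}\ge0$. Lemma 2, applied with $2R$, gives a set $K\ni x^0$ invariant under the projections $T_jx=x-(\langle a_j,x\rangle+2R)a_j$.

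Suppose $x^k\in K$. Put $\omega_j=\lambda_{kj}/(\langle a_j,x^{k+1}\rangle+2R)>0$ if $\lambda_{kj}>0$, and $\omega_j=0$ otherwise. By (5), $x^{k+1}$ is the fixed point of

$$x\mapsto\frac{x^k+\sum_j\omega_jT_jx}{1+\sum_j\omega_j}.$$

This strict contraction maps $K$ into itself, so $x^{k+1}\in K$. □

*Proof (of Theorem 1)* Fix $\hat u$ and $\varepsilon>0$. Let $u_\varepsilon$ have the least norm among the points satisfying

$$\|Au-f\|^2\le\|A\hat u-f\|^2+\varepsilon,\qquad\|W_iu\|^2\le\|W_i\hat u\|^2+\varepsilon\quad(1\le i\le P).$$

Slater's condition holds, so there are $\omega_i\ge0$ with

$$-u_\varepsilon=\omega_0A^*A(u_\varepsilon-A^+f)+\sum_{i=1}^P\omega_iW_i^*W_iu_\varepsilon.$$

Expand each term in a fixed orthonormal eigenbasis of its matrix. This gives (5) with $x^0=0$, $x^1=u_\varepsilon$ and $R=\|A^+f\|$. Thus $\|u_\varepsilon\|\le C\|f\|$.

As $\varepsilon\to0$, a cluster point $u'$ satisfies the constraints with $\varepsilon=0$, so $F(u')\le F(\hat u)$. Hence $\inf F$ equals the infimum over the ball of radius $C\|f\|$. It is attained there by lower semicontinuity. □

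## 3 Numerical Algorithm

Throughout this section, $\phi$ is admissible and (2) holds.

### 3.1 First Order Necessary Condition

We first eliminate $u$. Let $V=\operatorname{range}W$, with orthogonal projection $\Pi$. For $z\in V$, let $U(z)$ minimize $\|Au-f\|$ subject to $Wu=z$. By (2), $U(z)$ is unique and linear in $(z,f)$.

The function $H(z)=\frac\mu2\|AU(z)-f\|^2$ is a convex quadratic on $V$, minimized at $b=WA^+f$. We have

$$\nabla H(z)=Q(z-b),\qquad W^*\nabla H(z)=\mu A^*(AU(z)-f), \tag{6}$$

where $Q$ is positive semidefinite on $V$ and $Q/\mu$ depends only on $A$ and $W$. The second identity holds because the nonnegative function $\frac\mu2\|Au-f\|^2-H(Wu)$ vanishes at $U(z)$.

For statements about stationarity we need some regularity. We call $\phi$ *regular* if it is locally Lipschitz on $(0,\infty)$ and its Clarke subdifferential $\partial_C\phi(t)$ is a singleton for almost every $t>0$. Every concave admissible function is regular.

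For regular $\phi$, let $\ell\in[0,\infty]$ be the limit, as $\delta\downarrow0$, of its Lipschitz constant on $[0,\delta]$. For $w\in\mathbb R^s$ put

$$D(w)=\partial_C\phi(\|w\|)\frac{w}{\|w\|}\quad(w\ne0),\qquad D(0)=\{\xi\in\mathbb R^s:\|\xi\|\le\ell\},$$

and set $D(v)=\prod_iD(v_i)$. Each block map has convex values and a closed graph. It is locally bounded, except at $0$ when $\ell=\infty$.

A point $u$ is *stationary* if, for some $v$ and $\xi$,

$$\mu A^*(Au-f)+W^*\xi=0,\qquad\xi\in D(v),\qquad Wu=v. \tag{7}$$

If $\phi$ is concave and is $C^1$ on $(0,\infty)$, then $D$ is the limiting subdifferential of $\Phi$, and (7) is the KKT system used in [19]. This covers all six penalties listed above except capped-$L_1$, whose subdifferential is convexified at the kink.

By (6), the stationary points form the set $U(S)$, where

$$S=\{z\in V:0\in\nabla H(z)+\Pi D(z)\}.$$

### 3.2 Alternating Direction Method of Multipliers (ADMM)

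Write $\tau_k=1/\rho_k$.

**Algorithm 1** Choose any $v^0$, $\xi^0$ and positive parameters $\rho_k$. For $k=0,1,\dots$, compute

1. $u^{k+1}=\operatorname{argmin}_u\ \frac\mu2\|Au-f\|^2+\frac{\rho_k}2\|Wu-v^k+\tau_k\xi^k\|^2$;
2. $v^{k+1}\in\operatorname{argmin}_v\ \Phi(v)+\frac{\rho_k}2\|Wu^{k+1}-v+\tau_k\xi^k\|^2$;
3. $\xi^{k+1}=\xi^k+\rho_k(Wu^{k+1}-v^{k+1})$.

Step 1 has a unique solution by (2). Step 2 has a solution by lower semicontinuity, and any solution may be selected.

Put $z^k=Wu^k$, $p^k=\Pi v^k$ and $d_k=\|z^k-v^k\|$, and let

$$y^{k+1}=z^{k+1}+\tau_k\xi^k=v^{k+1}+\tau_k\xi^{k+1}. \tag{8}$$

For $k\ge1$ we have $u^k=U(z^k)$, and both $z^k$ and $v^k$ lie within $d_k$ of $p^k$. The optimality condition of step 1 is

$$z^{k+1}+\tau_k\nabla H(z^{k+1})=\Pi(v^k-\tau_k\xi^k). \tag{9}$$

Together with (8), it gives

$$p^k-p^{k+1}=\tau_k\big(\nabla H(z^{k+1})+\Pi\xi^{k+1}\big). \tag{10}$$

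**Proposition 1** *For $k\ge1$,*

$$v_i^k=\theta_i^ky_i^k\quad\text{with }\theta_i^k\in[0,1], \tag{11}$$

$$\tau_{k-1}\|\xi^k\|=\|y^k-v^k\|\le\sqrt{2\tau_{k-1}\Phi(y^k)}. \tag{12}$$

*If $\phi$ is Lipschitz, then $\|\xi_i^k\|\le\operatorname{Lip}\phi$. If $\phi$ is regular, then $\xi^k\in D(v^k)$.*

*Proof* The block $v_i^k$ minimizes $\phi(\|w\|)+\frac{\rho_{k-1}}2\|w-y_i^k\|^2$. Projecting a point outside the segment $[0,y_i^k]$ onto that segment does not increase its norm and strictly decreases its distance to $y_i^k$. This proves (11). Comparing $v^k$ with $y^k$ gives (12).

Comparing $v_i^k$ with $v_i^k+t\xi_i^k$ and letting $t\downarrow0$ gives $\|\xi_i^k\|\le\operatorname{Lip}\phi$. When $v_i^k=0$, the same comparison gives $\|\xi_i^k\|\le\ell$. When $v_i^k\ne0$ and $\phi$ is regular, Fermat's rule along the ray through $v_i^k$ gives $\xi_i^k\in D(v_i^k)$. □

### 3.3 Boundedness of the Iterates

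We begin with nondecreasing parameters.

**Proposition 2** *Suppose $0<\underline\rho\le\rho_0\le\rho_1\le\cdots$. There is $C$, depending only on $A$, $W$ and $\mu/\underline\rho$, such that*

$$\sup_{k\ge1}\Big(\|u^k\|+\|v^k\|+\|y^k\|+\frac{\|\xi^k\|}{\rho_k}\Big)\le C\Big(\|f\|+\|v^0\|+\frac{\|\xi^0\|}{\rho_0}\Big). \tag{13}$$

*If also $\sum1/\rho_k<\infty$, then $\sum_k(\|u^{k+1}-u^k\|+\|v^{k+1}-v^k\|)<\infty$, and the limit satisfies $Wu=v$.*

*Proof* We use the Douglas–Rachford form of ADMM [8]. Let $J_k=(\mathrm{Id}+\tau_kQ)^{-1}\Pi$. Equations (8) and (9) give

$$y^{k+1}=J_kv^k+(\mathrm{Id}-J_k)(\tau_k\xi^k+b).$$

In particular, $\|y^1\|\le\|v^0\|+\tau_0\|\xi^0\|+\|b\|$.

For $k\ge1$ put $\tilde y^k=v^k+\tau_k\xi^k$. By (11) and $\tau_k\le\tau_{k-1}$, the blocks $v_i^k$ and $\tau_k\xi_i^k$ are nonnegative multiples of $y_i^k$, with coefficients summing to at most one. Hence there are diagonal matrices $\Gamma_k,\Theta_k$ with entries in $[0,1]$ such that $v^k=\Theta_k\tilde y^k$ and

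$$\tilde y^k=\Gamma_ky^k,\qquad y^{k+1}=B(J_k,\Theta_k)\tilde y^k+(\mathrm{Id}-J_k)b. \tag{14}$$

Here

$$B(J,\Theta)=J\Theta+(\mathrm{Id}-J)(\mathrm{Id}-\Theta)=\tfrac12\big[\mathrm{Id}+(2J-\mathrm{Id})(2\Theta-\mathrm{Id})\big].$$

*Reduction to a finite family.* Let $\mathcal T$ be the set of diagonal matrices with entries in $\{0,1\}$. Fix an orthonormal eigenbasis of $Q$ in $V$. Let $\mathcal J$ consist of the maps that vanish on $V^\perp$ and are diagonal in this basis, with entries in $\{(1+\|Q\|/\underline\rho)^{-1},1\}$. Then $\Gamma_k,\Theta_k\in\operatorname{conv}\mathcal T$ and $J_k\in\operatorname{conv}\mathcal J$. The finite set

$$\mathcal B=\mathcal T\cup\{B(J,\Theta):J\in\mathcal J,\ \Theta\in\mathcal T\}$$

consists of firmly nonexpansive maps and depends only on $A$, $W$ and $\mu/\underline\rho$.

*Each affine map in the family has a fixed point.* Let $B=B(J,\Theta)$ with $J\in\mathcal J$ and $\Theta\in\mathcal T$, and suppose $Bx=x$. Then $x=(2J-\mathrm{Id})w$, where $w=(2\Theta-\mathrm{Id})x$ has the same norm as $x$. This forces $w$, and hence $x$, into the sum of the eigenspaces of $J$ for the eigenvalues $0$ and $1$. Therefore

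$$(\mathrm{Id}-J)x\in\ker J=V^\perp,\qquad\text{so}\qquad\langle(\mathrm{Id}-J)b,x\rangle=0.$$

The range of $\mathrm{Id}-B$ is the orthogonal complement of the fixed space of $B$. Thus $(\mathrm{Id}-J)b=(\mathrm{Id}-B)c$ for some $c$. Taking $c$ of least norm gives $\|c\|\le C\|f\|$.

*The bound.* Lemma 2 now provides a convex set $K\ni y^1$, in the ball of radius $\|y^1\|+C\|f\|$, that is invariant under $\mathcal T$ and under all maps

$$x\mapsto B(J,\Theta)x+(\mathrm{Id}-J)b,\qquad J\in\mathcal J,\quad\Theta\in\mathcal T.$$

This expression is affine in $J$ and in $\Theta$ separately, so both steps in (14) preserve $K$. Hence $y^k\in K$ for all $k\geq1$. Since $\|v^k\|\le\|y^k\|$, $\tau_k\|\xi^k\|\le\|y^k\|$ and $u^{k+1}=U(y^{k+1}-\tau_k\xi^k)$, we obtain (13).

*Finite length.* Assume $\sum\tau_k<\infty$. The sequence $y^1,\tilde y^1,y^2,\dots$ is a superposition of linear orbits of $\operatorname{conv}\mathcal B$. These start at $y^1$ and at the vectors $(\mathrm{Id}-J_k)b$, whose norms are at most $\tau_k\|Q\|\|b\|$. By Lemma 1, its length is at most

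$$\Lambda\|y^1\|+(\Lambda+1)\|Q\|\|b\|\sum_k\tau_k<\infty.$$

Thus $y^{k+1}-y^k$ and $y^{k+1}-\tilde y^k=z^{k+1}-v^k$ are absolutely summable. By (9), so is

$$z^{k+1}-\Pi y^{k+1}=\Pi(z^{k+1}-v^k)+\tau_k\nabla H(z^{k+1}).$$

It follows that $(z^k)$ has finite length, and then so do $(u^k)$ and $(v^k)$. Finally, $z^{k+1}-v^k\to0$ gives feasibility of the limit. □

The only property of step 2 used in this proof is (11). Proposition 2 therefore holds for every shrinkage rule, even one that changes with the pixel and the iteration.

For general parameters, the feasibility residuals control the iterates.

**Proposition 3** *There is $C=C(A,W)$ such that, for arbitrary positive $\rho_k$ and all $n\ge1$,*

$$\|p^n\|\le\|v^0\|+C\Big(\|f\|+\max_{1\le k\le n}d_k\Big). \tag{15}$$

*Proof* Let $e_\nu$ be the standard basis of $\mathbb R^{s\times P}$. Let $a_j$ be an orthonormal eigenbasis of $Q$, with eigenvalues $h_j\ge0$. Then (10) reads

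$$p^k-p^{k+1}=\sum_j\tau_kh_j\langle a_j,z^{k+1}-b\rangle a_j+\sum_\nu\tau_k\xi_\nu^{k+1}\Pi e_\nu.$$

The terms of the first sum satisfy the inequality in (5) with $R=\|b\|+d_{k+1}$. For the second sum, (11) gives $\xi_\nu^{k+1}v_\nu^{k+1}\ge0$. Consequently,

$$\xi_\nu^{k+1}\langle\Pi e_\nu,x\rangle\ge-|\xi_\nu^{k+1}|\,|x_\nu-v_\nu^{k+1}|\qquad(x\in V). \tag{16}$$

Take $x=p^{k+1}$, normalize the nonzero vectors $\Pi e_\nu$, and apply Lemma 3. □

**Theorem 2** *Let $\phi$ be admissible, let (2) hold, and let $\rho_k\ge\underline\rho>0$. Assume one of (B1), (B2), (B3). Then $(u^k,v^k,\xi^k/\rho_k)_{k\geq1}$ is bounded, and*

$$d_{k+1}+\|p^{k+1}-p^k\|\le C\rho_k^{-1/2}\qquad(k\ge0). \tag{17}$$

*The bounds depend on the parameter sequence only through $\underline\rho$ and, in case (B3), $\kappa$. They depend on the initial point only through an upper bound for $\|v^0\|+\|\xi^0\|$. Moreover:*

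- *in case (B1), the bound (13) holds, independently of $\phi$;*
- *$(\xi^k)$ is bounded if $\sup\rho_k<\infty$ or if $\phi$ is Lipschitz;*
- *$\|u^{k+1}-u^k\|+\|v^{k+1}-v^k\|\to0$ if $\rho_k\to\infty$.*

*Proof* Boundedness in case (B1) is Proposition 2. In case (B2) the multipliers are bounded by Proposition 1. Hence $d_{k+1}=\tau_k\|\xi^{k+1}-\xi^k\|$ is bounded, and (15) bounds $p^k$, $v^k$, $z^k$ and $u^k$.

In case (B3), let $Y_n=\max_{1\le k\le n}\|y^k\|$. By (12) and the growth condition, for each $\delta>0$ there is $C_\delta$ with

$$\tau_{k-1}\|\xi^k\|=\|y^k-v^k\|\le\delta Y_n+C_\delta\qquad(1\le k\le n).$$

Since $\tau_k\le\kappa\tau_{k-1}$, it follows that

$$\max_{1\le k\le n}d_k\le(1+\kappa)(\delta Y_n+C_\delta)+\tau_0\|\xi^0\|.$$

Now use $\|y^k\|\le\|y^k-v^k\|+d_k+\|p^k\|$ and (15). We obtain $Y_n\le C\delta Y_n+C'_\delta$, where $C$ is independent of $\delta$ and neither constant depends on $n$. Choosing $C\delta\le\frac12$ bounds $y^k$, and hence $v^k$, $d_k$, $u^k$ and $\tau_k\xi^k$.

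In all three cases,

$$\|\xi^k\|+\|\xi^{k+1}\|\le C\sqrt{\rho_k}.$$

For (B1) and (B3) this follows from (12) and the bound on $\rho_{k-1}/\rho_k$, and for (B2) it is immediate. Step 3 and (10) then give (17). The remaining assertions follow from these bounds and $u^k=U(z^k)$. □

### 3.4 Convergence of the Algorithm

In this subsection $\phi$ is regular. By a *family of runs* we mean all runs of Algorithm 1 for a fixed model (1) that satisfy one of (B1)–(B3), with fixed $\underline\rho$ and $\kappa$ and a fixed bound on $\|v^0\|+\|\xi^0\|$. The bounds of Theorem 2 are uniform over a family.

We first project away the blocks in which the multipliers may be unbounded. For $z\in V$, let $I(z)=\{i:z_i=0\}$ if $\ell=\infty$, and $I(z)=\emptyset$ otherwise. For each value $I$ of this map, let $\Pi_I$ be the orthogonal projection onto $V_I=\{z\in V:z_i=0\text{ for }i\in I\}$, and put

$$G_I(z)=\Pi_I(\nabla H(z)+D(z)).$$

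This does not involve the blocks of $D$ in $I$. On the relatively open set $O_I=\{z\in V:I(z)\subset I\}$ it is therefore upper semicontinuous, with compact convex values.

Define

$$\chi(z)=\min\{1,\operatorname{dist}(0,G_{I(z)}(z))^2\}.$$

The space $V_I^\perp$ is the sum of $V^\perp$ and the vectors supported in $I$. Hence $\chi$ vanishes exactly on $S$. For $z'$ near $z$ we have $I(z')\subset I(z)$, so $G_{I(z)}(z')=\Pi_{I(z)}G_{I(z')}(z')$. It follows that $\chi$ is lower semicontinuous and that $S$ is closed.

Let $\bar\phi$ equal $\phi$ on $(0,\infty)$, with $\bar\phi(0)=\phi(0+)$. The function

$$E(z)=H(z)+\sum_i\bar\phi(\|z_i\|)$$

is continuous on $V$. Finally, put $t_k=\sum_{l<k}\tau_l$, and let $p(t)$ be the piecewise affine curve with $p(t_k)=p^k$.

**Lemma 4** *Let $p_j$ be the curves of runs from one family, and let $[\bar t_j,\bar t_j+T]$ be intervals in their domains. Suppose that the largest step $\tau_k$ for which $(t_k,t_{k+1})$ meets the $j$th interval tends to zero. Then a subsequence of $p_j(\bar t_j+\cdot)$ converges uniformly on $[0,T]$ to a curve $z$ for which*

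$$t\mapsto E(z(t))+\int_0^t\chi(z(r))\,dr$$

*is nonincreasing.*

*Proof* By (17), on each relevant step the points $z^{k+1}$, $v^{k+1}$ and $p(t)$, $t\in[t_k,t_{k+1}]$, differ by $o(1)$, uniformly as $j\to\infty$. We omit the run index from the iterates.

*Step 1: compactness.* Suppose that the curves are not equicontinuous. After passing to a subsequence, there are nodes $t_{m_j}<t_{n_j}$ in the intervals, a point $\bar z\in V$ and $r>0$ such that

$$t_{n_j}-t_{m_j}\to0,\qquad p^{m_j}\to\bar z,\qquad\|p^{n_j}-\bar z\|>r.$$

Let $I=I(\bar z)$. Decrease $r$ so that the blocks of $D$ outside $I$ are bounded on the ball of radius $2r$ about $\bar z$. Then take $n_j$ to be the first index after $m_j$ satisfying the last inequality.

For large $j$ and $m_j\le k<n_j$, the point $v^{k+1}$ lies in this ball. Equation (10) becomes

$$p^k-p^{k+1}=\tau_kh^k+\sum_\nu\tau_k\xi_\nu^{k+1}\Pi e_\nu,$$

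where $h^k\in V$ is uniformly bounded and $\nu$ runs over the entries of the blocks in $I$. Put

$$x^k=p^k-\bar z+\sum_{m_j\le l<k}\tau_lh^l.$$

Then $x^k-x^{k+1}$ is the sum over $\nu$ above. For these entries $\bar z_\nu=0$, so $x_\nu^{k+1}-v_\nu^{k+1}=o(1)$. By (16), Lemma 3 applies with $R=o(1)$. Thus $x^{n_j}\to0$ and $p^{n_j}\to\bar z$, a contradiction. The Arzelà–Ascoli theorem now gives a continuous limit curve $z$.

*Step 2: projected inclusions.* Fix $I$ and put $w=\Pi_Iz$. Suppose $z(t^*)\in O_I$ and $\delta>0$. By (10), Proposition 1 and upper semicontinuity, the derivative of $\Pi_Ip_j(\bar t_j+\cdot)$ lies within $\delta$ of $-G_I(z(t^*))$ on a fixed neighbourhood of $t^*$, for all large $j$. By convexity, so do its difference quotients, and hence those of $w$.

Therefore $w$ is locally Lipschitz on $\{t:z(t)\in O_I\}$, and $-\dot w(t)\in G_I(z(t))$ almost everywhere on that set.

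*Step 3: chain rule.* On $Z_I=\{t:I(z(t))=I\}$ we have $w=z$. Since $E$ is locally Lipschitz on $V_I\cap O_I$, the function $E\circ w$ is locally Lipschitz near $Z_I$. As in the chain rule of [5], we claim that almost everywhere on $Z_I$,

$$\frac d{dt}\bar\phi(\|w_i\|)=\langle\xi_i,\dot w_i\rangle\qquad\text{for all }\xi_i\in D(w_i).$$

For $i\in I$ both sides vanish. For $i\notin I$, the identity is the usual chain rule wherever $\|w_i\|>0$ and $\partial_C\phi(\|w_i\|)$ is a singleton. The remaining values of $\|w_i\|$ form a null set, and the derivative of a Lipschitz function vanishes almost everywhere on the preimage of a null set. At almost all remaining times, the left side is thus zero. The right side is also zero, because $\dot w_i\perp w_i$, and $\dot w_i=0$ if $w_i=0$.

Combining the claim with Step 2 gives

$$(E\circ w)'=-\|\dot w\|^2\le-\chi(z)\qquad\text{almost everywhere on }Z_I.$$

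*Step 4: joining the pieces.* We finish with a classical monotonicity argument. For $\delta>0$, consider the continuous function

$$\psi(t)=E(z(t))+\int_0^t\chi(z(r))\,dr-\delta t.$$

On each of the finitely many sets $Z_I$, it agrees with a locally Lipschitz function whose derivative is at most $-\delta$ almost everywhere on $Z_I$. In particular, $\psi$ maps null sets to null sets. Only countably many points of $Z_I$ are isolated from the right in $Z_I$. Hence, outside a null set $X$, each $t$ has points $t'>t$ arbitrarily close to it with $\psi(t')<\psi(t)$.

Suppose $\psi(t')<\psi(t'')$ with $t'<t''$. For each $c$ strictly between these values, the last time in $[t',t'']$ at which $\psi=c$ belongs to $X$. Then the null set $\psi(X)$ contains an interval, which is impossible. So $\psi$ is nonincreasing, and we let $\delta\downarrow0$. □

**Theorem 3** *Let $\phi$ be regular, and let the assumptions of Theorem 2 hold.*

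*(a) For each family of runs and each $\varepsilon>0$ there is $N_\varepsilon$ with the following property. If a run satisfies*

$$\min_{m\le k<n}\rho_k\ge N_\varepsilon,\qquad\sum_{m\le k<n}\frac1{\rho_k}\ge N_\varepsilon,$$

*then some $u^k$ with $m<k\le n$ lies within $\varepsilon$ of a stationary point.*

*(b) If $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, then $(u^k)$ has a stationary cluster point. If in addition $\phi$ is $C^\infty$ on $(0,\infty)$ outside a finite set, every cluster point is stationary.*

*(c) If $\rho_k$ is nondecreasing, $\rho_k\to\infty$, $\sum1/\rho_k=\infty$ and $\phi\in C^1([0,\infty))$, then $(u^k,v^k,\xi^k)$ is bounded and a subsequence converges to a solution of (7). This applies to every MCP.*

*Proof* (a) Suppose the assertion fails for $N_\varepsilon=1,2,\dots$. For every $T$, Lemma 4 then gives a curve on $[0,T]$ in the compact set

$$K=\{z\in V:\|z\|\le C,\ \operatorname{dist}(U(z),U(S))\ge\varepsilon\},$$

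where $C$ comes from Theorem 2. By lower semicontinuity, $\chi\ge\chi_0>0$ on $K$. Hence $T\chi_0\le\max_KE-\min_KE$ for every $T$, a contradiction.

(b) The first assertion follows from (a), boundedness and the closedness of $U(S)$. For the second we use the Sard argument of [2, 7].

Let $\Sigma$ consist of $0$ and the finitely many exceptional points of $\phi$. Partition $V$ according to which norms $\|z_i\|$ take which values in $\Sigma$. Each part is semialgebraic, and so is a finite union of $C^\infty$ submanifolds [4]. On each submanifold $E$ is $C^\infty$. If $\|z_i\|\in\Sigma$, then the $i$th block of every tangent vector is orthogonal to $D(z_i)$. Points of $S$ are therefore critical points of these restrictions, and $E(S)$ is null by Sard's theorem.

Suppose that $e(t)=E(p(t))$ has no limit. Choose $\liminf e<c<c'<\limsup e$ with $c\notin E(S)$. There are intervals $[\bar t_j,\bar t'_j]$, with $\bar t_j\to\infty$, on which $e\ge c$ and for which $e(\bar t_j)=c$ and $e(\bar t_j')=c'$.

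Apply Lemma 4 with $T=1$. Along the resulting subsequence, uniform convergence keeps $\bar t_j'-\bar t_j$ away from zero. Thus $E(z(t))\ge c=E(z(0))$ for small $t$, which forces $\chi(z(t))=0$ for almost all small $t$. Since $S$ is closed, $z(0)\in S$. This contradicts $c\notin E(S)$.

Hence $e(t)$ converges. By Lemma 4, every cluster point of $(p^k)$ is the initial point of a limit curve on which $E$ is constant. It belongs to $S$ by the same reasoning. Since $u^k-U(p^k)\to0$, the assertion follows.

(c) Here $\Phi$ is the sum of the convex function $\phi'(0)\sum_i\|v_i\|$ and a $C^1$ function. The multipliers are bounded because $(v^k)$ is bounded. With $\Delta^k=v^{k+1}-v^k\to0$, we have

$$\begin{aligned}\langle\xi^{k+1}-\xi^k,\Delta^k\rangle&\ge-o(\|\Delta^k\|),\\ \Phi(v^{k+1})-\Phi(v^k)&\le\langle\xi^{k+1},\Delta^k\rangle+o(\|\Delta^k\|).\end{aligned} \tag{18}$$

Define the bounded sequences

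$$g^k=\nabla H(z^k)+\Pi\xi^k\in V,\qquad r^k=(\mathrm{Id}-\Pi)(\xi^k-\xi^{k-1})\in V^\perp.$$

From (10), $(\mathrm{Id}-\Pi)v^{k+1}=-\tau_kr^{k+1}$ and $z^{k+1}-z^k\to0$, we obtain

$$\begin{aligned}\Delta^k&=-\tau_k(g^{k+1}+r^{k+1}-r^k)+(\tau_{k-1}-\tau_k)r^k,\\ \xi^{k+1}-\xi^k&=g^{k+1}-g^k+r^{k+1}+o(1).\end{aligned}$$

Terms of size $o(\tau_{k-1})$ or $O(\tau_{k-1}-\tau_k)$ sum to $o(t_n)$ over $1\le k<n$. The first inequality in (18) therefore gives

$$\sum_{1\le k<n}\tau_k\big(\langle g^{k+1}-g^k,g^{k+1}\rangle+\langle r^{k+1}-r^k,r^{k+1}\rangle\big)\le o(t_n).$$

Use $2\langle x-x',x\rangle=\|x\|^2-\|x'\|^2+\|x-x'\|^2$. Since $\tau_k$ is nonincreasing, summation by parts bounds the contribution of the differences of squares. Thus $\sum_{k<n}\tau_k\|r^{k+1}-r^k\|^2=o(t_n)$. By the Cauchy–Schwarz inequality, the same holds without the square.

We also have

$$H(p^{k+1})-H(p^k)=\langle\nabla H(z^{k+1}),\Delta^k\rangle+o(\tau_k).$$

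Adding the second inequality in (18) and summing gives

$$0\le H(p^n)+\Phi(v^n)\le-\sum_{1\le k<n}\tau_k\|g^{k+1}\|^2+o(t_n).$$

Hence $g^k\to0$ along a subsequence, on which we may assume that $(u^k,v^k,\xi^k)$ converges. By (6), $W^*g^k=\mu A^*(Au^k-f)+W^*\xi^k$. Since $d_k\to0$ and $D$ has a closed graph, the limit satisfies (7). □

*Remark* Part (a) supplies a valid statement for the geometric rule $\rho_k=\rho_0\sigma^k$ of [19]. Fix the model with regular $\phi$, the initial point and $\rho_0$. The first $m$ with $\rho_m\ge N_\varepsilon$ satisfies $\rho_m\le\max\{\rho_0,\sigma N_\varepsilon\}$, and $\sum_{k\ge m}1/\rho_k=\sigma/(\rho_m(\sigma-1))$. Therefore

$$\inf_k\operatorname{dist}(u^k,U(S))\to0\qquad\text{as }\sigma\downarrow1.$$

Part (a) also applies to large constant parameters. In that form it resembles the stability results of Josz and Lai [11] for first-order methods on coercive tame functions.

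## 4 Examples

**Example 1** (Summable reciprocals do not give stationarity) Fix any positive sequence with $\sum1/\rho_k<\infty$. Take $M$ even, $A=\mathrm{Id}$, $W=\nabla$ with periodic boundary conditions, $\mu=4$, and the MCP with $\alpha=1$ and $\beta=1/\epsilon$. Start from zero, with the striped image

$$f_{ij}=(-1)^ig/2,\qquad g=2+2/\rho_0.$$

Choose $\epsilon<\min\{\frac12,\inf_k\rho_k^2\}$ so small that

$$0<\frac1{\rho_0-\epsilon}<z^*:=\frac{g-1}{1-\epsilon}<\beta.$$

The subproblems are strictly convex. So is $F$, since $\|\nabla\|^2\le8$. Its only stationary point is $u_{ij}=(-1)^iz^*/2$.

The iterates keep the stripe pattern. Denoting the amplitudes of $\nabla u^k$, $v^k$ and $\xi^k$ by $z^k$, $v^k$ and $\xi^k$, we have

$$z^{k+1}=\frac{g+\rho_kv^k-\xi^k}{1+\rho_k},\qquad v^1=\frac1{\rho_0-\epsilon}.$$

Induction shows that, for $k\ge1$, we have $0<v^k<z^*$, $\xi^k=1-\epsilon v^k$ and

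$$z^*-v^{k+1}=q_k(z^*-v^k),\qquad q_k=\frac{\rho_k^2-\epsilon}{(\rho_k+1)(\rho_k-\epsilon)}\in(0,1).$$

Since $1-q_k=O(1/\rho_k)$, the product $\prod q_k$ is positive. The iterates thus converge to a nonstationary image.

For geometric parameters, (3) holds once $\beta$ is large enough. This disproves the stationarity assertion of [19, Theorem 2]. The passage to the limit in that proof requires $\rho_kW^*(v^{k+1}-v^k)\to0$, which fails here.

**Example 2** (Quadratic growth is too much in (B3)) Let $A=W=1$, $f=0$ and $\mu=36$, and let $\rho_k$ be $36,1,36,1,\dots$. Put $a=5/12$ and $q=1301/444\approx2.93$, and define

$$\phi(0)=0,\qquad\phi(t)=q^{2j}/6\quad\text{for }aq^j<t\le aq^{j+1},\quad j\in\mathbb Z.$$

This penalty is admissible and coercive. It satisfies $\phi(t)\le t^2$ and $\phi(qt)=q^2\phi(t)$.

Start from $(v^0,\xi^0)=(1,0)$, so that $y^1=1/2$. In step 2, every $t>a$ costs at least $1/6$, and every $t\le a/q$ costs more than $1$. The best point of $(a/q,a]$ is $a$, with cost $1/8+q^{-2}/6<1/6$. Thus $(v^1,\xi^1)=(a,3)$.

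Next, $y^2=(a+108)/37=q$. Keeping this value costs $q^2/6$, whereas every $t\le aq$ costs at least $49q^2/288>q^2/6$. So $(v^2,\xi^2)=(q,0)$, and scaling gives $v^{2j}=q^j\to\infty$. This also shows that monotonicity cannot be omitted from (B1).

**Example 3** (The ratio condition in (B3) is needed) Let $A=W=\mu=1$ and $f=0$, and let $\phi(t)=1$ for $t>0$. From $(v,\xi)=(v,0)$ with $v>0$, one step leads to $(\rho v/(1+\rho),0)$, provided the new value exceeds $\sqrt{2/\rho}$. Sufficiently many steps with a suitable large $\rho$ therefore reach $(\delta,0)$, for any prescribed small $\delta>0$.

A step with $\rho=\delta^{-2}$ then gives $(0,\xi)$ with $\xi=1/(\delta+\delta^3)$. A further step with $\rho=1$ gives $(\xi/2,0)$. Repeating this with $\delta\to0$ produces an unbounded run with $\rho_k\ge1$. In particular, Lipschitz continuity cannot be omitted from (B2).

## 5 Conclusion

Under the kernel condition, the primal iterates and scaled multipliers of ADMM are bounded for every admissible penalty and every nondecreasing positive parameter sequence, uniformly in the penalty. For the MCP, any parameter sequence bounded away from zero is allowed. In these settings, a regular penalty has a stationary cluster point when $\rho_k\to\infty$ and $\sum1/\rho_k=\infty$, whereas geometric growth can stop short of stationarity. We have not proved convergence of the whole sequence in the nonsummable case, and our constants depend on $A$ and $W$, and hence on the image size.
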